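\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Speedup in the Unit-Window Repairman Problem:\\
Tight Bounds on Trees and Better Bounds on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the unrooted traveling repairman problem with unit time windows, a vehicle earns profit by reaching requests while their windows are open. We compare a vehicle that has a fixed speedup $s$ with the best vehicle of unit speed. On trees, for every fixed $s>1$ and $\epsilon>0$, we give a deterministic polynomial-time $(\max\{1,2/s\}+\epsilon)$-approximation. For $1<s<2$, no constant ratio below $2/s$ is possible unless $\mathrm{P}=\mathrm{NP}$. On general undirected metrics, we give a randomized polynomial-time algorithm whose ratio in expectation is $4/s+\epsilon$ for $1\le s\le2$ and $8/(s+2)+\epsilon$ for $2\le s\le4$. The previous ratios for these two ranges, due to Frederickson and Wittman, were $6\gamma/(s+1)$ and $4\gamma/s$, with $\gamma=1$ on trees and $\gamma=2+\epsilon$ in general.
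\end{abstract}

\section{Introduction}

A dispatcher who cannot compute the best route for a day of appointments may try to make up for it with a faster vehicle. Time windows limit this remedy. Extra speed helps with a customer who is about to leave, but it does nothing for one who has not yet come home. We ask how much profit a given amount of speed can recover.

In the \emph{traveling repairman problem with unit time windows}, each \emph{service request} $j$ has a node in an undirected metric graph, a profit $p_j\ge0$, and a window $[r_j,r_j+1]$. A \emph{service run} of speed $s$ moves at speed at most $s$, may wait, and may begin and end anywhere at any time. It earns $p_j$, once, if it is at the node of $j$ at some moment of the window. Let $\OPT$ be the largest profit of a run of speed 1. A \emph{$c$-approximation with speedup $s$} finds a run of speed $s$ with profit at least $\OPT/c$. This is resource augmentation in the sense of \cite{KP}.

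Bar-Yehuda, Even, and Shahar \cite{BES} gave a $(4+\epsilon)$-approximation on a line. Frederickson and Wittman \cite{FW1} obtained ratio $3\gamma$ without speedup, where $\gamma=1$ on a tree and $\gamma=2+\epsilon$ on a graph. In \cite{FW2} they proved ratio $6\gamma/(s+1)$ for $1\le s\le2$ and ratio $4\gamma/s$ for $2\le s\le4$. These are the best bounds that we have found in the literature. Their algorithms \emph{trim} every window to a period of length $1/2$, and their analysis averages over an ensemble of runs that race back and forth along an optimal run.

We determine the best possible ratio on trees, up to $\epsilon$, for every fixed $s>1$. It is $\max\{1,2/s\}$, unless $\mathrm{P}=\mathrm{NP}$ (Theorems~\ref{thm:tree} and~\ref{thm:hard}). Under that assumption, 2 is therefore the smallest speedup that permits an approximation scheme. On graphs, a randomized algorithm lowers the ratio for every $s$ from 1 to 4 (Theorems~\ref{thm:low} and~\ref{thm:high}). Table~\ref{tab} gives sample values. Our running times are polynomial for fixed $s$ and $\epsilon$, but the exponents are far larger than those in \cite{FW2}.

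\begin{table}[hbt]
\centering
\begin{tabular}{lccccc}
\toprule
Speedup $s$ & $1$ & $3/2$ & $2$ & $3$ & $4$\\
\midrule
Trees, \cite{FW2} & $3$ & $12/5$ & $2$ & $4/3$ & $1$\\
Trees, this paper & -- & $4/3$ & $1$ & $1$ & $1$\\
\midrule
Graphs, \cite{FW2} & $6$ & $24/5$ & $4$ & $8/3$ & $2$\\
Graphs, this paper (randomized) & $4$ & $8/3$ & $2$ & $8/5$ & $4/3$\\
\bottomrule
\end{tabular}
\caption{Approximation ratios. Entries below the first row carry an additive $\epsilon$.}
\label{tab}
\end{table}

We keep the racing and averaging of \cite{FW2} but do not trim. On a tree, a dynamic program can respect the original windows if the run visits each node only a constant number of times per unit of time. Our main task is to show that some such run earns nearly $(s/2)\OPT$. Repeated visits create loops in the optimal run. Near a loop, we can rewrite a small portion of the run so that it has few visits and keeps nearly a fraction $s/2$ of its profit. Most of the profit that lies near loops of many different lengths is eventually caught in a rewritten portion. Requests near few loops can be serviced at their original times. On a graph, we instead solve a linear program over very short time slots and then race along a random sample of its solution.

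Several tools are borrowed. Pairing a bound on crossings with a dynamic program follows Arora \cite{Arora}, and our division of time uses shifting \cite{Baker}. Lemma~\ref{lem:ladder} is a simple case of coarse differentiation \cite{EFW}, and Lemma~\ref{lem:family} ends with a Vitali covering argument. The algorithm for graphs uses the notion of excess from \cite{Blum}, the min-excess algorithm of \cite{CKP}, and the method of \cite{FGMS} for configuration linear programs.

Other window models have also been studied. Speedup with window lengths between 1 and 2 is treated in \cite{FW3}. The bicriteria algorithms of \cite{BBCM,GJMZ} enlarge the windows, which we never do. For deadlines alone, \cite{RS} gives quasi-polynomial approximation schemes in restricted metrics. For arbitrary windows, Zhao and Xiao \cite{ZX} recently gave an $O(\sqrt{\log n/\log\log n})$-approximation and ruled out a constant ratio unless $\mathrm{P}=\mathrm{NP}$. Our reduction has the same architecture as theirs: nested time intervals are mapped to subtrees, travel times enforce the map, and violated constraints cause collisions. Recursive composition on trees appears earlier in \cite{HK}. What we need in addition is soundness against a faster vehicle and a conversion to unit windows that gives exactly $2/s$.

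Sect.~\ref{sec:dp} presents the dynamic program. Sect.~\ref{sec:patch} develops the local rewriting, and Sect.~\ref{sec:tree} uses it to prove the bound for trees. Sect.~\ref{sec:hard} proves the matching lower bound. Sects.~\ref{sec:skel} and~\ref{sec:graph} treat graphs and do not depend on the results for trees.

\section{Algorithms for Repairman with Few Visits}
\label{sec:dp}

Throughout the paper, the input is rational, $n$ is the number of nodes plus the number of requests, and $1/\epsilon$ is an integer that is large in terms of $s$. A \emph{constant} depends only on $s$ and $\epsilon$. We regard edges as line segments, so a run has a position at every time. Using half-open windows, as in \cite{FW2}, would not affect our results. They can be replaced by closed windows of a common length just below 1 without lowering $\OPT$, and the good runs in Sect.~\ref{sec:hard} use only the interiors of windows.

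For the algorithm on trees, we assume positive edge lengths and degrees at most 3. To arrange this, contract the edges of length zero. Then expand each node of high degree into a very short path, keeping its requests together, so that distances between requests grow by a factor of at most $1+\epsilon$. Finally, divide all lengths by $1+\epsilon$. The optimum does not decrease, and a run on the new tree needs only $1+\epsilon$ times as much speed on the old one.

A \emph{visit} to a node is a maximal time interval, possibly a single instant, that a run spends there. A run is \emph{$C$-simple} if, for every node, at most $C$ of its visits meet any one time interval of length 1.

\begin{lemma}\label{lem:dp}
Fix $C$, $\epsilon$, and rational speeds $s'<s$. On a tree, we can find in polynomial time a run of speed $s$ whose profit is at least $1-\epsilon$ times that of every $C$-simple run of speed $s'$.
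\end{lemma}

\begin{proof}
Fix a $C$-simple run of speed $s'$, and let $H=2/\epsilon$. Cut time into \emph{epochs} at the integers of one residue class modulo $H$, and discard every request whose window contains a cut. We try all classes, and one of them costs the run at most an $\epsilon$ fraction of its profit.

We may assume that the run never turns around inside an edge, since it could wait instead. Between its first and last services in an epoch, it is then described by at most $2CHn$ arrival and departure times. Form a grid by dividing each interval between consecutive window endpoints into $\lceil(2CHn+1)/(1-s'/s)\rceil$ equal parts. The arrival and departure times cut such an interval into at most $2CHn+1$ pieces. Multiply the length of each piece by $s'/s$ and round up to a whole number of parts. The pieces still fit, and we lengthen the last one to fill the interval. The resulting run has speed at most $s$, uses only grid times, and services the same requests.

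Now fix an epoch, a starting node and grid time, and an ending node and grid time. Root the tree. Extend the run by direct trips at speed $s$ from and to the root, on which no profit is counted. This adds polynomially many candidate times. For a node $v$, let $Z_v$ be the set of times spent at $v$, and let $S_v$ be the set of times spent in its subtree. Each is a union of at most $CH+2$ closed intervals with candidate endpoints, so each has polynomially many possible values. These sets describe a run exactly when $S_{\rm root}$ is one interval and the following hold at every $v$:
\begin{itemize}
\item $Z_v\subseteq S_v$, and $Z_v$ contains the endpoints of all components of $S_v$.
\item The components of $S_v\setminus Z_v$ correspond one-to-one to the components of the sets $S_u$ over the children $u$ of $v$. Each contains its partner, with a margin of at least $\dist(u,v)/s$ on both sides.
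\end{itemize}
The profit at $v$ and the starting and ending conditions depend only on $Z_v$. A dynamic program with states $(v,S_v)$ therefore finds the best such run. Different epochs have disjoint sets of requests, so a longest-path computation in an acyclic graph joins these runs optimally by direct trips. At most $n$ epochs contain requests.
\end{proof}

\section{The Patch Approach for Analyzing Performance}
\label{sec:patch}

In this section and the next, the graph is a tree and $1<s\le2$. Let $R(t)$ be the position at time $t$ of an optimal run of speed 1. We consider only the requests that $R$ services, and we let $t_j$ be the time at which it services $j$. Call $j$ \emph{early} if its window contains $[t_j-1/2,t_j]$. Otherwise its window contains $[t_j,t_j+1/2]$, and we call it \emph{late}.

A \emph{loop} is a time interval $[a,b]$ with $a<b$ and $R(a)=R(b)$. A \emph{scale} is a power of two $\ell\le1/8$. It is a \emph{loop scale} of $j$ if $[t_j-\ell,t_j+\ell]$ contains a loop of length at least $\ell/4$.

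Let $\delta<1$ be a small constant and $C_0$ a large one, both to be fixed in Lemma~\ref{lem:family}. A \emph{patch} at scale $\ell$ has two parts.
\begin{itemize}
\item Its \emph{support} $S$ consists of one or two disjoint closed time intervals, each of length at least $\delta\ell$. The diameter of $S$ is at most $2\ell$.
\item Its \emph{motion} is defined on $S$, has speed at most $s$, and agrees with $R$ at the ends of each interval. It stays within $R(S)$ and visits each node at most $C_0$ times.
\end{itemize}
The \emph{shadow} of the patch is the set of times within $\delta\ell$ of $S$.

Fix a set $U$ of requests. For a set $I$ of times, let $\mu(I)$ be the total profit of the $j\in U$ with $t_j\in I$. The \emph{weight} of a patch is $\mu(\text{shadow})$. Put $\rho=s/2-5\epsilon$. A patch is \emph{good} if its weight is positive and, among the $j\in U$ with $t_j\in S$, it services profit at least $\rho$ times its weight.

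We obtain the bound on visits from slack. A motion \emph{covers $j$ with slack $\sigma$} if it is at the node of $j$ at some time $t\le t_j-\sigma$, when $j$ is early, or at some time $t\ge t_j+\sigma$, when $j$ is late.

\begin{lemma}\label{lem:smooth}
Suppose that a motion on $S$ meets all requirements for a patch except the bound on visits. It can be changed to one that also has $O(1+\ell/\sigma)$ visits per node and that services every $j$ with $t_j\in S$ that was covered with slack $\sigma$.
\end{lemma}

\begin{proof}
Cut $S$ into pieces of length at most $\sigma$. In each piece, use a shortest walk that has the same endpoints and covers the same subtree. It traverses each edge at most twice and so visits each node at most four times. An early request is now reached by time $t_j$, and a late one at or after $t_j$. These times lie in the windows, because $S$ has diameter at most $1/4$.
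\end{proof}

Our first patch applies where profit is unevenly spread over time. It gives up a poor interval in order to traverse a rich one twice. For a half-open interval $J$, let $3J$ be the concentric half-open interval three times as long. Set $K=\lceil16/(s-1)\rceil$ and $\Theta=2\epsilon^{-K}$.

\begin{lemma}\label{lem:uneven}
Let $c_1\ell\le|J|\le4\ell$ and $\mu(3J)>\Theta\mu(J)$, where $c_1>0$. If $\delta$ is small enough and $C_0$ large enough in terms of $c_1,s,\epsilon$, then for some integer $k\ge1$ there is a good patch at scale $\ell$, at distance at most $k\ell$ from $J$, with weight at least $\epsilon^K2^{k-2}\mu(3J)$.
\end{lemma}

\begin{proof}
By symmetry, assume that the right third of $3J$ has at least as much profit as the left third. Write $J=[0,Kw)$ and $F_i=\mu([0,(K+i)w))$. Then $F_K\ge\mu(3J)/2>\epsilon^{-K}F_0$. Choose $k\ge0$ to maximize $\epsilon^kF_k$. It follows that $k\ge1$ and
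\[
F_{k-1}\le\epsilon F_k,\qquad F_{k+1}\le F_k/\epsilon,\qquad F_k\ge\epsilon^{K-k}F_K.
\]
Let $x=(K+k-1)w$. Cut $[x+w,x+2w)$ into $\epsilon^{-2}$ equal parts. One of them, $[y,y+\epsilon^2w)$, has profit at most $\epsilon F_k$. Take the support $[a,b]$ with $a=x-Kw/4$ and $b=y+\epsilon^2w/2$. Its length is at most $2\ell$. Let $\sigma=(1-1/s)(b-y)$.

Follow $R$ at speed $s$ from $R(a)$ to $R(y)$, and return to $R(x)$. This is finished by time $x$, since $2(y-x)\le4w\le(s-1)(x-a)$. Wait until time $x+\sigma$, follow $R$ to $R(y)$ with lag $\sigma$, and catch up with $R$ by time $b$. Every request with $t_j\in[x,y)$ is covered with slack $\sigma$, so Lemma~\ref{lem:smooth} gives a patch that services all of them.

These requests have profit at least $(1-\epsilon)F_k$, which gives the bound on the weight. If $\delta\ell<\epsilon^2w/2$, the shadow lies in $[0,y+\epsilon^2w)$, and the rest of it has profit at most $2\epsilon F_k$. The patch is good because $(1-\epsilon)/(1+\epsilon)\ge\rho$.
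\end{proof}

Where profit is evenly spread, we use a loop. Within it we find a stretch on which $R$ either makes little progress, or moves out along a path at a steady rate and later returns at a steady rate. We call this structure a \emph{ladder}. A walk \emph{picks up} a set of points if we insert closed detours that make it pass through all of them.

\begin{lemma}\label{lem:ladder}
For every integer $N\ge2$ there is $c_N>0$ such that every loop $L$ has the following property, possibly after time is reversed. There are numbers $d\ge0$ and $\alpha\ge\max\{d,c_N|L|\}$, points $x_0,\dots,x_N$ with $\dist(x_{i-1},x_i)=d$, and times $a_0<\dots<a_N$ in $L$, such that
\[
(1-1/N)\alpha\le a_i-a_{i-1}\le\alpha,\qquad \dist(R(a_i),x_i)\le\alpha,
\]
and the step from $x_{i-1}$ to $x_i$ can pick up $A_i=R([a_{i-1},a_i])$ with extra length at most $\alpha-d$. Moreover, one of the following holds.
\begin{enumerate}
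\item[(a)] $d\le\epsilon\alpha$.
\item[(b)] There are a number $\beta$ with $\epsilon\alpha<d\le\beta\le\alpha$ and times $a_N\le b_N<\dots<b_0$ in $L$ with $R(a_i)=R(b_i)=x_i$ and $(1-1/N)\beta\le b_{i-1}-b_i\le\beta$. Step $i$ can pick up $B_i=R([b_i,b_{i-1}])$ with extra length at most $\beta-d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $o$ be the position of $R$ at the ends of $L$. Let $Y$ be the largest distance from $o$ reached during $L$, say at time $t^*$. If $Y\le|L|/(2N^2)$, cut $L$ into $N$ equal parts and take $x_i=o$, $d=0$, and $\alpha=|L|/N+2Y$. Then (a) holds.

Otherwise, for $0\le y\le Y$, consider the point at distance $y$ from $o$ on the path to $R(t^*)$. Let $a(y)$ be the last time up to $t^*$, and $b(y)$ the first time from $t^*$ on, at which $R$ is there. Then $a$ increases and $b$ decreases. Over an interval of length $\Delta y$, their absolute changes $\Delta a$ and $\Delta b$ are at least $\Delta y$. Cut $[0,Y]$ into $N^k$ equal intervals, and let $\Phi_k$ be the average over them of $\log(\Delta a/\Delta y)+\log(\Delta b/\Delta y)$. We have $\Phi_k\ge0$ and $\Phi_0\le2\log(2N^2)$.

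For an interval of level $k$, take the logarithm of the ratio of the arithmetic mean to the geometric mean of the values $\Delta a$ on its $N$ subintervals, and add the same quantity for $\Delta b$. The average of this sum over the level is $\Phi_k-\Phi_{k+1}$. Each logarithm is nonnegative. It is bounded below by a positive function of $N$ whenever the least of the $N$ values is below $1-1/N$ times the greatest. Hence, at a level bounded in terms of $N$, there is an interval for which this happens neither for $a$ nor for $b$.

Its subdivision points define $x_i$, $a_i$, and $b_i$, and their spacing $d$ is at least $c_N|L|$ for a suitable $c_N$. Let $\alpha$ and $\beta$ be the greatest values of $\Delta a$ and $\Delta b$, reversing time if needed so that $\beta\le\alpha$. During $[a_{i-1},a_i]$, the run traverses the path from $x_{i-1}$ to $x_i$ at least once and the rest of $A_i$ at least twice. So detours of total length $\alpha-d$ suffice, and likewise for $B_i$. If (a) fails, then (b) holds.
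\end{proof}

Take $N=\nu m$, and group the steps into $\nu$ \emph{blocks} of $m$ steps each. The times of step $i$ are $[a_{i-1},a_i)$, together with $[b_i,b_{i-1})$ in case (b). Set $\kappa=1+\lceil7/(s-1)\rceil$. The \emph{core} of a range of consecutive blocks is the set of its times that remain when $\kappa$ blocks are removed from each end.

\begin{lemma}\label{lem:motion}
Let $m$ be large enough in terms of $\nu,s,\epsilon$. Consider a range of blocks that excludes the last block, and let $S$ be the closure of its set of times. There is a motion of speed at most $s$ on $S$ that agrees with $R$ at the ends, stays in $R(S)$, and covers with slack $\alpha$ requests of $U$ in the core of total profit at least $(s/2-3\epsilon)\mu(\mathrm{core})$.
\end{lemma}

\begin{proof}
Let $w=s/2-\epsilon$, so that $1/2\le w<1$. We construct a random motion that reaches each set ahead of $R$ with probability about $w$, and behind $R$ with probability about $w$. For $A_i$, a share $u$ of the latter probability comes from the outward trip, and the rest comes from the return trip.

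\emph{Balancing the two trips.} Put $e=\alpha-d$. In case (a), put $e'=0$ and $u=w$. In case (b), put $e'=\beta-d$, and let $u$ be the least number in $[0,w]$ with
\[
\Lambda_2:=d+we'+(w-u)e\le2w\beta.
\]
The choice $u=w$ satisfies this inequality. In both cases, define
\[
g=\min\{1,u+w\},\qquad z=\frac{u+w}{g}-1,\qquad
\Lambda_1=(1+2z)d+(u+w)e+we'.
\]
Note that $0\le z\le2w-1$. We claim that $\Lambda_1\le(s-\epsilon)\alpha$. In case (a), $\Lambda_1=2w\alpha+(2w-1)d\le(2w+\epsilon)\alpha$. In case (b) with $u=0$, we have $\Lambda_1=\Lambda_2\le2w\alpha$. In case (b) with $u>0$, we have $\Lambda_2=2w\beta$, and the claim follows from
\[
\Lambda_1+\Lambda_2=2(1+z)d+2w(e+e')\le2w(\alpha+\beta).
\]

\emph{The motion.} The times $\hat a_i=a_0+i\alpha$ and $\hat b_i=b_0-i\beta$ differ from $a_i$ and $b_i$ by at most $\alpha$ and $\beta$, respectively. Choose a residue $\phi$ modulo $m$ uniformly. A \emph{cycle} consists of the steps from $x_i$ to $x_{i+m}$, where $i\equiv\phi$. We use the cycles that meet the core.

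The outward trip handles such a cycle during $[\hat a_i,\hat a_{i+m}]$, moving at speed $s$. It begins at once with a \emph{first sweep} through the first $\lceil wm/g\rceil$ steps. It then retreats directly to the start of the last $\lceil um/g\rceil$ steps. After waiting, it makes a \emph{second sweep} through those steps, timed to end at $\hat a_{i+m}$. Whenever a sweep takes step $k$, it picks up $A_k$ with probability $g$. In case (b), the earliest sweep to take step $k$ also picks up $B_k$ with probability $w$.

In case (b), the return trip takes the cycle backward during $[\hat b_i+m\beta,\hat b_i+2m\beta]$, which is two cycles behind $R$. At step $k$ it picks up $B_k$ with probability $w$. If the second sweep did not pick up $A_k$, the return trip does so with probability $(w-u)/(1-u)$. All coins are independent.

We join the cycles directly to the positions of $R$ at the ends of $S$. Each join spans $k\ge(\kappa-1)m$ steps. In units of $\alpha$ or $\beta$, it has length at most $k+1$ and is allowed time at least $k-2m-1$. Speed $s$ suffices by the choice of $\kappa$.

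\emph{Timing.} Given $\phi$, a cycle has expected length at most $m\Lambda_1+O(\alpha)$ on the outward trip and at most $m\Lambda_2$ on the return trip. A single step of a sweep has expected length at most $d+ge+we'\le\Lambda_1$. The lengths for different steps are independent and are $O(\alpha)$. Consider the prefixes of first sweeps, the suffixes of second sweeps, and the whole cycles of either trip. By Kolmogorov's inequality, the probability that any of them exceeds its expected length by $m^{2/3}\alpha$ is $O(\nu m^{-1/3})\le\epsilon$.

Suppose that none does. Then every cycle fits in its allotted time for large $m$, where for the return trip we use $\beta>\epsilon\alpha$. The $k$th step of a first sweep ends by time $\hat a_i+(k(s-\epsilon)+m^{2/3})\alpha/s$. For $k\ge\epsilon m$, this is at most $a_{i+k-1}-\alpha$. Symmetrically, all but the last $\epsilon m$ steps of a second sweep start at least $\alpha$ after $R$ has finished them. For steps in the core, every pickup on the return trip is at least $\alpha$ behind $R$, and every outward pickup of a set $B_k$ is at least $\alpha$ ahead of $R$.

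\emph{Coverage.} Each step has a uniformly random position in its cycle. Thus the first sweep picks up $A_k$ with probability at least $w$. The second sweep or the return trip picks it up with probability at least $u+(w-u)=w$. Each trip picks up $B_k$ with probability $w$. We subtract $\epsilon$ for the exceptional steps and $\epsilon$ for excess length. So for each request in the core, early or late, the motion is feasible and covers it with probability at least $w-2\epsilon=s/2-3\epsilon$. Some feasible outcome therefore covers the stated profit.

Finally, $R(S)$ is a subtree in both cases. Projecting the motion to the nearest point of $R(S)$ does not increase its speed and preserves its endpoints and coverage.
\end{proof}

\begin{lemma}\label{lem:family}
There are positive constants $c,\delta,C_0$ such that the following holds for every set $U$ and scale $\ell$. There is a family of good patches at scale $\ell$, with disjoint shadows, whose total weight is at least $c$ times the profit of the requests in $U$ that have $\ell$ as a loop scale.
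\end{lemma}

\begin{proof}
Let $\nu=4(\kappa+1)\Theta/\epsilon$, and choose $m$ by Lemma~\ref{lem:motion}. Divide time into half-open cells of length $\ell$. Let $Q$ be a cell with $\mu(Q)>0$ that contains $t_j$ for some $j\in U$ with loop scale $\ell$. We first find a good patch $G_Q$ such that, for a constant $c'>0$,
\begin{equation}\label{eq:local}
\mathrm{weight}(G_Q)\ge c'\,2^{\dist(Q,G_Q)/\ell}\mu(Q).
\end{equation}
Here the distance is measured in time, from $Q$ to the support.

Apply Lemma~\ref{lem:ladder} to the loop near $t_j$. Call $[a_0,a_N)$ a \emph{strip}, and in case (b) call $[b_N,b_0)$ a strip as well. The middle third $J$ of a strip has length at least $c_1\ell$ for a constant $c_1>0$. Let $h\ge1$ be least with $Q\subseteq3^hJ$. Then $h$ is bounded by a constant, and $|3^iJ|\le4\ell$ for $0\le i<h$.

Suppose that $\mu(3^{i+1}J)>\Theta\mu(3^iJ)$ for some strip and some $0\le i<h$. The largest such $i$ has $\mu(3^{i+1}J)\ge\Theta^{-h}\mu(Q)$. Lemma~\ref{lem:uneven}, applied to $3^iJ$, gives a patch within $(k+3)\ell$ of $Q$, and this patch satisfies (\ref{eq:local}).

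Otherwise, let $\mu_0$ be the total profit of the middle thirds. Then $\mu_0\ge\Theta^{-h}\mu(Q)$, and the strips have total profit at most $\Theta\mu_0$. Divide the first quarter of the blocks into $\Theta/\epsilon$ groups of $\kappa+1$ consecutive blocks. One group has profit at most $\epsilon\mu_0$. Choose such a group in the last quarter too. Take the range that extends from one chosen group through the other, omit its first and last blocks, and apply Lemmas~\ref{lem:motion} and~\ref{lem:smooth}. The core consists of the blocks between the groups, so it contains the middle thirds. For small $\delta$, the shadow lies in the core and the two groups. Its profit is thus between $\mu_0$ and $(1+2\epsilon)\mu(\mathrm{core})$. The patch is good and satisfies (\ref{eq:local}). All slacks and block lengths are at least constant multiples of $\ell$, so we can now fix $\delta$ and $C_0$.

Go through the patches $G_Q$ in order of decreasing weight, and select each one whose shadow misses the shadows already selected. Charge $Q$ to a selected patch $G$ that is at least as heavy as $G_Q$ and whose shadow meets that of $G_Q$. Then $\dist(Q,G)\le\dist(Q,G_Q)+4\ell$, so
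\[
\mu(Q)\le(16/c')\,2^{-\dist(Q,G)/\ell}\,\mathrm{weight}(G).
\]
Summing the geometric series, we see that $G$ is charged at most a constant times its weight.
\end{proof}

\section{Analysis of Speedup on a Tree}
\label{sec:tree}

We now apply patches from large scales to small ones. The scales are kept far apart, so that the shadow of a large patch protects it from all smaller patches.

\begin{lemma}\label{lem:structure}
For $1<s\le2$ there is a constant $C$ such that some $C$-simple run of speed $s$ has profit at least $(s/2-7\epsilon)\OPT$.
\end{lemma}

\begin{proof}
Choose an integer $\Lambda$ with $2^\Lambda\delta>2$. Mark each scale independently with probability $1/2$, and \emph{keep} a marked scale if the next $\Lambda$ smaller scales are unmarked. Any $D$ scales include at least $D/(\Lambda+1)$ that are kept independently, each with probability $2^{-\Lambda-1}$. Choose a constant $D$ so large that, of any $D$ scales, at least $1/(c\epsilon)$ are kept with probability at least $1-\epsilon$.

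Call a request \emph{tangled} if it has at least $D$ loop scales, and call the $D$ largest its \emph{top scales}. By averaging, we can fix the marks so that every tangled request has at least $1/(c\epsilon)$ kept top scales, except for requests of total profit at most $\epsilon\OPT$.

\emph{The run.} Process in decreasing order the finitely many kept scales that are top scales of some request. At scale $\ell$, a request is \emph{live} if it has not been absorbed and has fewer than $D$ loop scales larger than $\ell$. Apply Lemma~\ref{lem:family} with $U$ equal to the set of live requests. The live requests whose times lie in the resulting shadows become \emph{absorbed}.

All supports are disjoint. Indeed, a patch at a later scale $\ell'$ has the time of a live request in its support. That time is more than $\delta\ell$ from every support at an earlier scale $\ell$, while the new support has diameter at most $2\ell'<\delta\ell$. An untangled request that is never absorbed is always live, so its time lies outside all supports.

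The \emph{anchors} are the intervals of the supports and the instants $t_j$ of the untangled requests that are never absorbed. The new run follows the patches on their supports and is at $R(t_j)$ at each of these instants. In each \emph{gap} between consecutive anchors it takes the direct path. It agrees with $R$ at both ends of a gap, so its speed is at most $s$ throughout.

\emph{Profit.} Each request is absorbed at most once, so the patches have total weight at most $\OPT$. Let $P$ be the profit of the tangled requests that are neither exceptional nor absorbed. Each is live at $1/(c\epsilon)$ or more of its processed loop scales. Summing Lemma~\ref{lem:family} over the scales gives $P/\epsilon\le\OPT$. So at most $2\epsilon\OPT$ of the profit is tangled and not absorbed. The run earns at least a fraction $\rho$ of the absorbed profit and all of the remaining untangled profit. The total is at least $\rho(1-2\epsilon)\OPT\ge(s/2-7\epsilon)\OPT$.

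\emph{Visits.} Suppose that more than $C$ visits to a node $v$ meet some unit interval. Each anchor or gap accounts for at most $C_0$ of them. If it accounts for any, then $R$ is also at $v$ in that anchor or closed gap, or in the other interval of the same support. Ignore the at most two gaps that extend outside the unit interval. Then $R$ is at $v$ in at least $C/(2C_0)-2$ different anchors and gaps, all within an interval of length 2.

Let $h=D+\Lambda+5$. Anchors and gaps alternate, so for a large constant $C$ there are times $\tau_0<\dots<\tau_{2^h}$ at which $R$ is at $v$, with a whole anchor between each consecutive pair. Split this sequence at its middle index, keep the half of shorter duration, and repeat. We obtain loops $L_0\subset\dots\subset L_h$ with $|L_{i+1}|\ge2|L_i|$ and $|L_h|\le2$, where $L_0$ contains an anchor.

Suppose that this anchor belongs to a patch at scale $\ell$. Take a request $j$ that was live at that scale and has $t_j$ in the support. For $\Lambda\le i\le h-6$ we have
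\[
2\ell<2^i\delta\ell\le|L_i|\le1/32.
\]
Thus all of $L_i$ lies within $2|L_i|$ of $t_j$, and the power of two in $[2|L_i|,4|L_i|)$ is a loop scale of $j$. These are $D$ different loop scales larger than $\ell$, although $j$ was live. If instead the anchor is an instant $t_j$, the same loops give $D$ loop scales to an untangled request. Both cases are contradictions.
\end{proof}

\begin{theorem}\label{thm:tree}
For every fixed $s>1$ and $\epsilon>0$, repairman with unit time windows on a tree has a deterministic polynomial-time $(\max\{1,2/s\}+\epsilon)$-approximation with speedup $s$.
\end{theorem}

\begin{proof}
Choose rationals $1<s'<s''<\min\{s,2\}$, and take $\epsilon$ small enough that $(1+\epsilon)s''\le s$. Reduce the degrees as in Sect.~\ref{sec:dp}. By Lemma~\ref{lem:structure} at speed $s'$, the algorithm of Lemma~\ref{lem:dp} finds a run of speed $s''$ with profit at least $(1-\epsilon)(s'/2-7\epsilon)\OPT$. On the original tree it needs speed at most $s$. The theorem follows when $s'$ is close to $\min\{s,2\}$ and $\epsilon$ is rescaled.
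\end{proof}

\section{Hardness on a Tree in the Range $1<s<2$}
\label{sec:hard}

We build a tree with two requests at each leaf. One visit earns both only if it is well timed. On yes-instances, a run of speed 1 can spend nearly all of its time on well-timed visits. On no-instances, few visits are well timed even at speed $s$.

An \emph{allocation system} has items and bins, and each bin has its own set of elements. Item $g$ has a size $b_g\ge1$ and a nonempty set of permitted bins. For each of them, it has a list of $b_g$ distinct elements that it \emph{covers} when placed there. The sum of the sizes and the total number of elements have a common value $B_0$. An \emph{allocation} places every item in a permitted bin. The next lemma adapts the usual passage from label cover to covering problems (see \cite{Feige}).

\begin{lemma}\label{lem:alloc}
For every $M$ there is $\eta>0$ such that it is NP-hard to distinguish between the following kinds of allocation systems.
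\begin{itemize}
\item Yes: some allocation covers every element exactly once.
\item No: for any $Z$ allocations, where $1\le Z\le M$ and repeats are allowed, at least $\eta B_0$ elements are covered a total number of times different from $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
A label cover instance is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ on each edge $e$. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. For a suitable alphabet size $q=|\Sigma|\ge2$ depending on $M$, it is NP-hard to decide whether some labeling satisfies all edges or every labeling satisfies less than a fraction $1/(2M)$ of them \cite{ALMSS,Raz}. We may assume that no vertex is isolated.

Create an item $(v,a)$ for each vertex $v$ and label $a$. A main bin has an element $(e,b)$ for each edge $e$ and label $b$. In this bin, for every edge $e$ at $v$, item $(v,a)$ covers $(e,\pi_e(a))$ if $v$ is on the left, and all $(e,b)$ with $b\ne a$ if $v$ is on the right. Each vertex also has $q-1$ private bins for its own items. A private bin has one element per incident edge on the left and $q-1$ on the right, and an item placed there covers all of them. Each edge accounts for $q^2$ elements and $q^2$ units of size.

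Given a satisfying labeling, put the chosen items in the main bin and the others in distinct private bins. Every element is then covered once.

Now take $Z$ allocations, and suppose that all $q^2$ elements of an edge $e$ are covered exactly $Z$ times. The private bins show that each end of $e$ sends a multiset of exactly $Z$ labels to the main bin. The elements $(e,b)$ show that $\pi_e$ maps the left multiset onto the right one, with multiplicities. Let every vertex draw a random label from its multiset, or take any label if the multiset is empty. This satisfies $e$ with probability at least $1/Z$. On a no-instance, fewer than half of the edges can be of this kind, so $\eta=1/(2q^2)$ works.
\end{proof}

Fix $M=1/\epsilon$, then a large constant $L$, and then a much larger perfect square $H$. Let there be $B_0H^2$ \emph{rounds}. A \emph{time digit} is a triple $(g,\tau,i)$ consisting of an item, a round, and an index $1\le i\le b_g$. A \emph{place digit} is a pair $(\tau,f)$ consisting of a round and an element. There are $B=B_0^2H^2$ digits of each kind. The digits $(g,\tau,i)$ and $(\tau,f)$ \emph{match} if $f$ is the $i$th element in one of the lists of $g$.

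Each string $x$ of $k\le H$ time digits has a closed time interval $I_x$ of length $T_k$. Put $T_H=H+\sqrt H$ and $\lambda_k=B_0T_k$. For $|x|=k-1$, the interval $I_x$ treats the items in turn. Item $g$ gets a \emph{pause} of length $\lambda_k$, then the intervals $I_{x(g,\tau,i)}$ in lexicographic order of $(\tau,i)$, and then another such pause. Thus $T_{k-1}\le(1+2/H^2)BT_k$. Let $W=HB^H$. For large $H$ we have $T_0\le(1+\epsilon)W$, and all pauses together last at most $\epsilon W$.

The tree has a node for each string $y$ of at most $H$ place digits, with the empty string as root. For $|y|=k-1$, one edge of length $\lambda_k$ leaves $y$ for each bin. The node $y(\tau,f)$ is attached by an edge of length zero to the far end of the edge for the bin of $f$. Each string $y$ of length $H$ has its own \emph{hub}, attached by an edge of length $\sqrt H/2$.

A \emph{job} is a pair $(x,y)$ with $1\le|x|\le H=|y|$ such that $x$ matches the first $|x|$ digits of $y$. It has its own leaf, attached to the hub of $y$ by an edge of length $1/2$. A run \emph{hits} the job if it is at this leaf during $I_x$. Since $H$ is constant, the construction has polynomial size.

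\begin{lemma}\label{lem:hits}
On a yes-instance, a run of speed 1 can hit $W$ jobs while being at the root at both ends of $I_\emptyset$. On a no-instance, every run of speed less than 2 hits at most $6\epsilon W$ jobs.
\end{lemma}

\begin{proof}
An allocation that covers every element once defines a bijection $F$ from time digits to matching place digits. Extend it to strings digit by digit. Use the two pauses of each item to go down and up the edge for its bin. During $I_x$ with $|x|=H$, go to the hub of $F(x)$, visit the leaves of the $H$ jobs $(x',F(x))$ with $x'$ a nonempty prefix of $x$, and return. These $W$ jobs are distinct.

Now fix a run of speed less than 2 on a no-instance. We define a map $F$ from time strings to place strings, starting with $F(\emptyset)=\emptyset$. Suppose that $F(x)=y$ and $|x|=k-1$. For fixed $g$ and $\tau$, the intervals $I_{x(g,\tau,i)}$ are consecutive and last at most $\lambda_k$ in total. During them, the run can be beyond at most one of the bin edges of $y$. Assign $g$ to that bin if it exists and is permitted, and otherwise to any permitted bin. Set $F(x(g,\tau,i))=y(\tau,f)$, where $f$ is the $i$th element in the list of $g$ for the assigned bin. Each pair $(x,\tau)$ thus determines an allocation. Induction on $k$ gives the following property.
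\begin{quote}
$(*)$ If the run is at a leaf of the hub of $y$ during $I_{x'}$, where $|x'|=H$, and $x'$ and $y$ match in their first $k$ digits, then $F$ maps that prefix of $x'$ to that prefix of $y$.
\end{quote}

Fix $x$ with $|x|\le H-L$, and draw independent uniform place digits $y_1,\dots,y_L$. Let $Z_l$ count the extensions of $x$ by $l$ digits that $F$ maps to $F(x)y_1\cdots y_l$. Given $y_1,\dots,y_l$ and the round of $y_{l+1}$, the value $Z_{l+1}$ is the number of times that $Z_l$ allocations cover a random element. Hence $Z_l$ is an integer martingale that starts at 1 and is absorbed at 0. When $1\le Z_l\le M$, it changes with probability at least $\eta$. The identity
\[
\sqrt{z'}=\sqrt z+\frac{z'-z}{2\sqrt z}-\frac{(\sqrt{z'}-\sqrt z)^2}{2\sqrt z}
\]
now gives $\E\sqrt{Z_{l+1}}\le\E\sqrt{Z_l}-c_M\eta\Pr[1\le Z_l\le M]$, where $c_M>0$ depends only on $M$. Take $L\ge1/(c_M\eta\epsilon)$. Then $\Pr[1\le Z_l\le M]\le\epsilon$ for some $l<L$. Also $\Pr[Z_l>M]\le\epsilon$ by Markov's inequality, so $\Pr[Z_L>0]\le2\epsilon$.

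We count the jobs that are hit in three groups. Distinct leaves are at least 1 apart, so at most $3\epsilon W$ jobs are hit during pauses. Any other such job $(x,y)$ is hit during some $I_{x'}$, where $x'$ has length $H$ and extends $x$. Let $k\ge|x|$ be the length of the longest prefix on which $x'$ and $y$ match.

Each pair $(x',y)$ accounts for at most $L$ jobs with $k<|x|+L$. During $I_{x'}$, the run reaches leaves of at most $1+2T_H/\sqrt H\le5\sqrt H$ hubs. So these jobs number at most $5L\sqrt H\,B^H\le\epsilon W$.

If $k\ge|x|+L$, then by $(*)$ the string $y$ begins with the image of an extension of $x$ by $L$ digits. For each $x$, at most $2\epsilon B^{H-|x|}$ strings $y$ do so. Summing over $x$ gives at most $2\epsilon W$ jobs.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $1<s<2$ and a ratio $c<2/s$. Unless $\mathrm{P}=\mathrm{NP}$, repairman with unit time windows has no polynomial-time $c$-approximation with speedup $s$, even on trees with unit profits.
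\end{theorem}

\begin{proof}
Take $J=1/\epsilon$ copies of the construction, with a common root and consecutive time intervals. For a job with interval $[a,b]$, put two requests at its leaf, with windows $[b-T_0,b]$ and $[a,a+T_0]$. Dividing all times and lengths by $T_0$ makes these unit windows, and we argue before this division. On a yes-instance, a run of speed 1 earns $2JW$.

Consider a run of speed $s$ on a no-instance. List its services in time order and group consecutive services at the same leaf. We may assume that the run waits at the leaf throughout each group. All windows lie in an interval of length $(J+2)T_0$, so there are at most $s(J+2)T_0+1$ groups. A group that earns 2 includes a time at most $b$ and a time at least $a$, so it hits the job. By Lemma~\ref{lem:hits}, the profit is at most
\[
s(J+2)T_0+1+6\epsilon JW=(s+O(\epsilon))JW.
\]
For small $\epsilon$ this is less than $2JW/c$, so a $c$-approximation would distinguish the two cases.
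\end{proof}

\section{Skeletons and Their Use in Algorithms for Graphs}
\label{sec:skel}

We turn to general metrics. Let $M$ be a large even constant. Choose $h$ uniformly from the values $(\epsilon/(2M))^k$ with $1\le k\le1/\epsilon$. Divide time into epochs of length $1/\epsilon$ and the epochs into half-open \emph{slots} of length $h$. Shift the whole division by a uniformly random multiple of $\epsilon h$ in $[0,1/\epsilon)$. Discard each request whose window is not inside one epoch.

The \emph{first} and \emph{last} slots of a remaining request $j$ are those that contain $r_j$ and $r_j+1$. Its \emph{inner} slots lie between these two, with an index that differs from each of theirs by more than $M$. The request is \emph{eligible} in its first, last, and inner slots.

Fix an optimal run, and suppose that it services $j$ at a time at distance $t$ from the nearer end of the window. The ranges $(\epsilon h,2Mh]$ for different $h$ are disjoint, so $t$ lies in the chosen range with probability at most $\epsilon$. If $t>2Mh$, the service is in an inner slot. If $t\le\epsilon h$, it is in the first or last slot except with probability at most $\epsilon$. The request is discarded with probability $\epsilon$. Hence the profit $\OPT'$ that this run earns in eligible slots satisfies $\E[\OPT']\ge(1-3\epsilon)\OPT$.

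A \emph{skeleton} assigns to some slots $i$ two nodes $u_i,v_i$ and a number $e_i\ge0$. We require a motion of speed 1 that, within every assigned slot $i$, travels from $u_i$ to $v_i$ and also waits for time $e_i$. For other slots we put $e_i=0$. The \emph{excess} of a walk is its length minus the distance between its ends. A walk from $u_i$ to $v_i$ is \emph{allowed} if its excess is at most $2(1+\epsilon)e_i$.

Suppose that each assigned slot has a distribution on its allowed walks. If $j$ is eligible in an assigned slot $i$, let $x_{ij}$ be the probability that the walk for $i$ contains the node of $j$. Otherwise let $x_{ij}=0$. Put $x_j=\min\{1,\sum_ix_{ij}\}$, and call $\sum_jp_jx_j$ the \emph{value}.

\begin{lemma}\label{lem:lp}
A skeleton and distributions of value at least $\OPT'-O(\epsilon)\OPT$ can be found in polynomial time.
\end{lemma}

\begin{proof}
For each slot $i$ in which the optimal run makes eligible services, let $P_i$ be the path through those services. Use its endpoints as $u_i,v_i$. Let $e_i$ be its excess, rounded down to a power of $1+\epsilon$ if it is positive. This gives a skeleton. There are polynomially many possible values of $e_i$, and an epoch has a constant number of slots. We can therefore enumerate all assignments for each of the at most $n$ epochs that contain a window.

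For one assignment, maximizing the value is a linear program. Its dual is
\[
\min\ \sum_j(p_j-q_j)+\sum_i\lambda_i
\quad\text{subject to}\quad 0\le q_j\le p_j,\quad
\lambda_i\ge q(i,P)\ \text{ for all allowed }P,
\]
where $q(i,P)$ sums $q_j$ over the requests on $P$ that are eligible in slot $i$.

We use the following result of Chekuri, Korula, and P\'al \cite{CKP}, stated in this form in \cite[Sect.~4]{FW1}. For fixed $\epsilon$, given $u$, $v$, and $k$, one can find in polynomial time a $u$--$v$ path through at least $(1-\epsilon)k$ nodes whose excess is at most twice the least excess of a $u$--$v$ path through $k$ nodes. Discard the nodes that cannot be included with excess $(1+\epsilon)e_i$, scale and round the weights to polynomially bounded integers, represent them by copies of nodes, and try every $k$. This yields an allowed walk whose weight is at least $1-2\epsilon$ times that of any $u_i$--$v_i$ walk of excess at most $(1+\epsilon)e_i$.

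Use this procedure for separation in the ellipsoid method, as in \cite{FGMS}, and then solve the primal program on the polynomially many walks generated. For the assignment that comes from the optimal run, every accepted dual point has $\lambda_i\ge(1-2\epsilon)q(i,P_i)$. Its objective is then at least $1-2\epsilon$ times the epoch's share of $\OPT'$. For any smaller target, the generated constraints certify that the dual cannot reach it. A binary search on the target thus gives a primal solution worth $1-O(\epsilon)$ times that share.

Finally, round the values down to multiples of $\epsilon\max_jp_j/n$, which loses at most $\epsilon\OPT$ in total. Process the epochs in order. For each total rounded value and last node, keep the partial skeleton that can finish earliest. This dynamic program finds the best compatible choice of assignments.
\end{proof}

Let \emph{step} $i$ be the route that the skeleton's motion follows during slot $i$. Its length is at most $h-e_i$. To \emph{expand} the step is to replace its trip from $u_i$ to $v_i$, if it has one, by a fresh sample from its distribution. This adds length at most $2(1+\epsilon)e_i$. The algorithm below moves at speed $s$, which we may take to be rational by lowering it slightly. Consecutive unassigned slots along one edge or one wait are handled together, so the running time is polynomial.

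\begin{center}
\begin{tabular}{l}
\toprule
\textbf{SAMPLE-AND-RACE}\\
\midrule
Choose the slots, and find a skeleton and distributions by Lemma~\ref{lem:lp}.\\
If $1\le s\le2$,\\
\quad Choose one shift, $Mh/2$ or $-Mh/2$, with a fair coin.\\
\quad Expand each step independently with probability $g=(1-2\epsilon)s/2$.\\
\quad Take the steps in order, each as soon as possible once its shifted slot has begun.\\
If $2<s\le4$,\\
\quad Let $z$ be the largest multiple of $2/M$ with $2(1+\epsilon)(1+z)\le s$.\\
\quad Group the slots into cycles of $M$ slots, with a uniformly random phase.\\
\quad In each cycle,\\
\quad\quad Sweep at once through the first $(1+z)M/2$ steps, expanding each.\\
\quad\quad Retreat through $zM$ unexpanded steps, and wait.\\
\quad\quad Sweep through the last $(1+z)M/2$ steps, expanding each, to end with the cycle.\\
\bottomrule
\end{tabular}
\end{center}

\section{Analysis of Speedup on a Graph in the Range $1\le s\le4$}
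\label{sec:graph}

Fix a request $j$. If $\sum_ix_{ij}>1$, we ignore each appearance of $j$ in a sample independently with a suitable probability. We may thus assume that $\sum_ix_{ij}=x_j$. Let $y_1$ and $y_2$ be the contributions of the first and last slots, and let $\zeta$ be that of the inner slots. Write $y=y_1+y_2$ and $x=x_j=y+\zeta\le1$. For $0\le g\le1$,
\begin{equation}\label{eq:round}
(1-gy/2)\,e^{-g\zeta}\le1-gx/2.
\end{equation}
Indeed, $e^{g\zeta}\ge1+g\zeta$, and $(1-gx/2)(1+g\zeta)\ge1-gx/2+g\zeta/2=1-gy/2$.

Suppose that an expanded step contains $j$ and is taken within $Mh$ of its slot. For an inner slot, it always services $j$. For the first slot, it does so if it is taken after the slot. For the last slot, it does so if it is taken before the slot.

\begin{theorem}\label{thm:low}
For fixed $1\le s\le2$ and $\epsilon>0$, repairman with unit time windows on an undirected metric graph has a randomized polynomial-time algorithm with speedup $s$ and expected profit at least $\OPT/(4/s+\epsilon)$.
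\end{theorem}

\begin{proof}
Let $\xi_i$ indicate that step $i$ is expanded. The step takes time at most $h+X_i$, where $X_i=e_i(2(1+\epsilon)\xi_i/s-1)$. These variables are independent, with $\E X_i\le-\epsilon e_i$ and $|X_i|\le2e_i\le2h$. For $\theta=\epsilon/(4h)$ we get
\[
\E\exp(\theta X_i)\le1-\theta\epsilon e_i+4\theta^2e_i^2\le1.
\]
Step $i$ ends at most $D_i=\max_{k\le i}\sum_{l=k}^iX_l$ after its shifted slot ends. By the maximal inequality for nonnegative supermartingales,
\[
\Pr[D_i>(M/2-1)h]\le\exp(-\epsilon(M/2-1)/4)\le\epsilon
\]
for large $M$. Outside this event, the step is taken within $Mh$ of its slot. It comes after the slot under the positive shift and before the slot under the negative shift.

Draw a sample for every slot in advance. The variables $D_i$ are independent of the samples. So the probability that $j$ appears in the sample of some step with a large $D_i$ is at most $\epsilon x$. If we disregard this event, the probability of missing $j$ is at most
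\[
\tfrac12\bigl((1-gy_1)+(1-gy_2)\bigr)e^{-g\zeta}\le1-gx/2
\]
by (\ref{eq:round}). Thus $j$ is serviced with probability at least $(s/4-2\epsilon)x_j$. Sum over $j$, apply Lemma~\ref{lem:lp}, and rescale $\epsilon$.
\end{proof}

\begin{theorem}\label{thm:high}
For fixed $2\le s\le4$ and $\epsilon>0$, repairman with unit time windows on an undirected metric graph has a randomized polynomial-time algorithm with speedup $s$ and expected profit at least $\OPT/(8/(s+2)+\epsilon)$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:low} covers $s=2$. For $s>2$, small $\epsilon$, and large $M$, we have $0<z<1$ and $z=s/2-1-O(\epsilon)$. An expanded step has length at most $2(1+\epsilon)h$, even when one unexpanded traversal of it is added. A cycle therefore has length at most $2(1+\epsilon)(1+z)Mh\le sMh$ and fits in its time.

An expanded step takes time at most $h/(1+z)$. So, with at most $2/z$ exceptions in each sweep, the steps of the first sweep precede their slots and the steps of the second sweep follow theirs. The phase is independent of the samples. For large $M$, the exceptions thus lower the probability of servicing $j$ by at most $\epsilon x$, and we now disregard them.

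Since $M$ divides $1/h$, the first and last slots of $j$ have the same position in their cycles. Given the phase, the probability that both fail to service $j$ is at most a quantity $f$ that takes the values
\[
1-y_1,\qquad1-y_2,\qquad f_0=(1-y_1)(1-y_2)
\]
with probabilities $(1-z)/2$, $(1-z)/2$, and $z$, respectively. Let $\theta\zeta$ be the contribution of the inner slots that are swept twice, so that $0\le\theta\le1$ and $\E\theta=z$. Given the phase, the inner slots all fail with probability at most $e^{-\zeta-\theta\zeta}$, independently of the two end slots. We have $f\ge f_0$, and convexity gives $e^{-\theta\zeta}\le1-\theta(1-e^{-\zeta})$. Hence the probability of missing $j$ is at most
\begin{align*}
e^{-\zeta}\bigl(\E f-zf_0(1-e^{-\zeta})\bigr)
&=(1-z)(1-y/2)e^{-\zeta}+zf_0e^{-2\zeta}\\
&\le(1-z)(1-x/2)+z(1-x/2)^2\\
&\le1-(1/2+z/4)x.
\end{align*}
The first inequality uses $f_0\le(1-y/2)^2$ and (\ref{eq:round}) with $g=1$, and the second uses $x\le1$. Since $1/2+z/4=(s+2)/8-O(\epsilon)$, the theorem follows from Lemma~\ref{lem:lp}.
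\end{proof}

\section{Conclusion}

On a tree with unit windows, the fraction of the optimal profit that can be guaranteed in polynomial time with speedup $s>1$ is $\min\{1,s/2\}$, up to an arbitrarily small loss and assuming $\mathrm{P}\ne\mathrm{NP}$. On graphs, working with the untrimmed windows improves the earlier ratios by a factor between $3/2$ and $2$ across the range $1\le s\le4$. We do not know whether the bounds for graphs are tight. It also remains open whether the bound for trees can be reached with a running time whose exponent is independent of $s$ and $\epsilon$.

\begin{thebibliography}{99}
\bibitem{Arora} S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM} 45, 1998.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
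\bibitem{Baker} B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM} 41, 1994.
\bibitem{BBCM} N. Bansal, A. Blum, S. Chawla, and A. Meyerson. Approximation algorithms for deadline-TSP and vehicle routing with time-windows. In \emph{Proc. STOC}, 2004.
\bibitem{BES} R. Bar-Yehuda, G. Even, and S. Shahar. On approximating a geometric prize-collecting traveling salesman problem with time windows. \emph{J. Algorithms} 55, 2005.
\bibitem{Blum} A. Blum, S. Chawla, D. R. Karger, T. Lane, A. Meyerson, and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. \emph{SIAM J. Comput.} 37, 2007.
\bibitem{CKP} C. Chekuri, N. Korula, and M. P\'al. Improved algorithms for orienteering and related problems. \emph{ACM Trans. Algorithms} 8, 2012.
\bibitem{EFW} A. Eskin, D. Fisher, and K. Whyte. Coarse differentiation of quasi-isometries I. \emph{Ann. of Math.} 176, 2012.
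\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.
\bibitem{FGMS} L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko. Tight approximation algorithms for maximum separable assignment problems. \emph{Math. Oper. Res.} 36, 2011.
\bibitem{FW1} G. N. Frederickson and B. Wittman. Approximation algorithms for the traveling repairman and speeding deliveryman problems. arXiv:0905.4444, 2009.
\bibitem{FW2} G. N. Frederickson and B. Wittman. Speedup in the traveling repairman problem with unit time windows. arXiv:0907.5372, 2009.
\bibitem{FW3} G. N. Frederickson and B. Wittman. Speedup in the traveling repairman problem with constrained time windows. arXiv:1101.3960, 2011.
\bibitem{GJMZ} J. Gao, S. Jia, J. S. B. Mitchell, and L. Zhao. Approximation algorithms for time-window TSP and prize collecting TSP problems. In \emph{Algorithmic Foundations of Robotics XII}, Springer, 2020.
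\bibitem{HK} E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In \emph{Proc. STOC}, 2003.
\bibitem{KP} B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. \emph{J. ACM} 47, 2000.
\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.
\bibitem{RS} K. Ren and M. R. Salavatipour. Approximation schemes for orienteering and deadline TSP in doubling metrics. arXiv:2405.00818, 2024.
\bibitem{ZX} J. Zhao and M. Xiao. Directed $k$-tour, $k$-stroll, and orienteering: Constant-factor approximations and the effect of time windows. arXiv:2612.20885, 2026.
\end{thebibliography}

\end{document}
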